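# The Undirected Chinese Postman Problem with Zigzagging Option: A Short Proof of the Blossom Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Irnich formulated the undirected Chinese postman problem with zigzagging option (connected set of required edges, non-negative costs) by means of generalized blossom inequalities. His proof that the model is valid rests on the polyhedral theorem of Edmonds and Johnson. This paper gives a short proof that does not assume that theorem. Its only combinatorial step is one exchange along a path, which produces a cut crossed exactly once by all shortest $T$-joins. A least-squares argument and a one-line identity do the rest. The same proof shows that every extreme point of the LP-relaxation is a postman tour, which confirms Irnich's conjecture that the relaxation is integral.

*Key words:* postman problems, zigzagging, $T$-joins, polyhedral theory

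## 1 Introduction

On some streets, a postman may choose between serving the two sides in two passes and serving both in one zigzag pass. This option, introduced by Irnich (2005), leads to the *undirected Chinese postman problem with zigzagging option* (UCPPZ).

An instance consists of a connected graph $G=(V,E)$ with a partition $E=E^0\cup E^1\cup E^2\cup E^3$ and non-negative costs.

- An edge of $E^0$ needs no service.
- An edge of $E^1$ needs one service traversal, at cost $c^1_e$.
- An edge of $E^2$ needs two service traversals, at cost $c^1_e+c^2_e$.
- An edge of $E^3$ needs either two service traversals, at cost $c^1_e+c^2_e$, or one zigzag traversal, at cost $c^3_e$.

Every further traversal of an edge $e$ is a *deadheading* and costs $c^0_e$. The *required* edges $R=E\setminus E^0$ are assumed to form a connected subgraph. A *tour* is a closed walk that provides all services, and a cheapest tour is sought.

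The main theorem of Irnich (2008) states that a mixed-integer model with generalized blossom inequalities is valid for the UCPPZ. His proof fixes the zigzagging decisions and shows, by a case analysis, that the model becomes the blossom model of the ordinary undirected Chinese postman problem (UCPP). The validity of the latter is a theorem of Edmonds and Johnson (1973), and this is where most of the difficulty lies.

We simplify both parts. The case analysis is replaced by a single identity. The theorem of Edmonds and Johnson is proved directly, without induction, contraction, matching theory or LP duality. Since the argument never fixes the zigzagging decisions, it also proves the integrality of the LP-relaxation, which Irnich conjectured from his computations. Apart from elementary calculus, we use only Euler's theorem on closed walks and basic facts about extreme points of polyhedra.

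Section 2 contains the path exchange, and Section 3 derives the theorem of Edmonds and Johnson from it. Section 4 states the UCPPZ model and proves the main theorem. Section 5 concludes.

## 2 $T$-joins and a Cut Crossed Only Once

Let $H=(V,A)$ be a graph, possibly with parallel edges, and let $T\subseteq V$. A *$T$-join* is an edge set whose nodes of odd degree are exactly those of $T$. Throughout Sections 2 and 3 we assume that a $T$-join exists.

We write $\delta(S)$ for the set of edges with exactly one end in $S$, $\chi^K$ for the incidence vector of $K$, $w(K)$ for $\sum_{e\in K}w_e$, and $\triangle$ for symmetric difference. Summing degrees over $S$ gives

$$|J\cap\delta(S)|\equiv|S\cap T| \pmod 2\qquad\text{for every $T$-join } J. \tag{1}$$

A *defect* of an edge set $K$ is a node at which $K$ has the wrong degree parity for a $T$-join. The number of defects is always even. If $P$ is a path from a defect $i$ to a node $j$, then replacing $K$ by $K\triangle P$ *moves* the defect from $i$ to $j$. Two defects at the same node cancel.

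**Proposition 1** *Let $w\in\mathbb R^A_+$, and suppose that the shortest $T$-joins have weight $\tau>0$. Then there is a set $S\subseteq V$ such that $w_e>0$ for all $e\in\delta(S)$ and every shortest $T$-join has exactly one edge in $\delta(S)$.*

**Proof:** Let $K$ have minimum weight among the edge sets with at most two defects. Deleting an edge of positive weight from a shortest $T$-join shows that $w(K)<\tau$. Hence $K$ has exactly two defects, $r$ and $v$.

Let $S$ be the set of nodes reachable from $v$ by edges of weight zero. Then $w$ is positive on $\delta(S)$. Moreover, a defect can be moved between any two nodes of $S$ without changing the weight or the edges used in $\delta(S)$. This has two consequences for an edge set $L$.

(a) *If all defects of $L$ lie in $S$, then $w(L)\ge\tau$.* Indeed, they can be cancelled in pairs at no cost. In particular, $r\notin S$.

(b) *If the defects of $L$ are $r$ and a node of $S$, and $w(L)\le w(K)$, then $L\cap\delta(S)=\varnothing$.* Otherwise, take $e\in L\cap\delta(S)$, move the defect in $S$ to the end of $e$ in $S$, and delete $e$. The result has at most two defects and is lighter than $K$.

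Now let $J$ be any shortest $T$-join. The odd nodes of $J\triangle K$ are $r$ and $v$, so $J\triangle K$ contains a path from $r$ to $v$. Let $P$ be the part of this path from $r$ to its first node $s\in S$. Each edge of $P$ lies in exactly one of $J$ and $K$, so

$$w(J\triangle P)+w(K\triangle P)=w(J)+w(K).$$

All defects of $K\triangle P$ lie in $S$, and (a) gives $w(K\triangle P)\ge w(J)$. Therefore $w(J\triangle P)\le w(K)$. The defects of $J\triangle P$ are $r$ and $s$, so by (b) this set avoids $\delta(S)$. Thus $J\cap\delta(S)=P\cap\delta(S)$, which is a single edge. $\diamond$

The idea of this proof comes from Sebő (1987). He negates the edges of a shortest $T$-join, takes a path of minimum weight over all pairs of ends, and exchanges along it. Our choice of $K$ is the same extremal choice. The statement of Proposition 1 is not new either: it is usually a consequence of the theorem of Edmonds and Johnson, by complementary slackness. Much finer results on such cuts are due to Sebő (1990). What matters here is that this weak statement has a direct proof and already implies the polyhedral theorem.

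## 3 The Blossom Description of $T$-joins

The next proposition is the theorem of Edmonds and Johnson (1973).

**Proposition 2** *Let $u\in\mathbb R^A_+$ satisfy $u(\delta(S))\ge1$ for all $S\subseteq V$ with $|S\cap T|$ odd. Then some convex combination $p$ of incidence vectors of $T$-joins satisfies $p\le u$.*

**Proof:** Among all such convex combinations, choose $p$ to minimize

$$\sum_{e\in A}\max\{p_e-u_e,0\}^2,$$

and put $w_e=\max\{p_e-u_e,0\}$. The gradient of this function at $p$ is $2w$. Moving from $p$ towards a $T$-join $J$ cannot decrease the function, so $w(J)\ge w^\top p$ for every $J$. Since $w^\top p$ is the average weight of the $T$-joins that make up $p$, all of them are shortest and have weight $w^\top p$.

Suppose that $w\neq0$. Then $w^\top p>0$, because $w_e>0$ implies $p_e>u_e\ge0$. Take the set $S$ of Proposition 1. It satisfies $p(\delta(S))=1$, and $|S\cap T|$ is odd by (1). But $u_e<p_e$ on every edge of the non-empty set $\delta(S)$, so $u(\delta(S))<1$, a contradiction. Hence $w=0$, that is, $p\le u$. $\diamond$

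The original proof of this theorem uses the blossom algorithm. The short proofs known to us follow two routes, both inductive.

The first route contracts each shore of a tight cut, decomposes the two smaller solutions and glues the decompositions together. The case in which only trivial cuts are tight needs a separate counting argument. See Schrijver (1983) for perfect matchings and Cornuéjols (2001, Chapter 2) for $T$-joins.

The second route subdivides edges and applies the theorem of Seymour (1981) on packing $T$-cuts in bipartite graphs; see Schrijver (2003, Chapter 29). The proof of Seymour's theorem by Sebő (1987) is the closest predecessor of our argument. After the path exchange, it must contract the star of the end node, show that no negative circuit arises, and apply induction.

The least-squares argument makes these further steps unnecessary, because it needs only one cut in the original graph. In return, it does not produce the half-integral dual solution that the second route provides; the postman model does not need one. Looking for one inequality that is tight at all optimal solutions is the method used by Lovász (1979) for the matching polytope. Taking a nearest point is the usual way of finding a separating hyperplane.

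## 4 The Model for the UCPPZ

Let $d_e=0$ on $E^0$, $d_e=1$ on $E^1\cup E^3$ and $d_e=2$ on $E^2$, and write $d(S)=\sum_{e\in\delta(S)}d_e$. The variable $x_e$ counts the traversals of $e$. For $e\in E^3$, the variable $y_e$ is $1$ for separate service and $0$ for zigzag service. We set $y_e=0$ outside $E^3$. The model of Irnich (2008) is

$$\min\quad {c^0}^{\top}x+\sum_{e\in E^3}(c^1_e+c^2_e-c^0_e-c^3_e)\,y_e+C \tag{2a}$$

subject to

$$x(\delta(S))-2y(F)\ge d(S)-|F|+1\qquad\text{for all } S\subseteq V,\ F\subseteq\delta(S)\cap E^3 \text{ with } d(S)+|F|\text{ odd}, \tag{2b}$$

$$x\ge d+y, \tag{2c}$$

$$y_e\in\{0,1\}\qquad\text{for all } e\in E^3. \tag{2d}$$

The constant term is $C=c^1(E^1\cup E^2)+c^2(E^2)+c^3(E^3)-{c^0}^\top d$. Let $P^{LP}$ be the polyhedron obtained by relaxing (2d) to $0\le y_e\le 1$.

For a tour, the vector $z=x-d-y$ counts the deadheadings. In terms of $z$, constraint (2c) reads $z\ge0$, and the objective (2a) becomes

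$${c^0}^\top z+c^1(E^1\cup E^2)+c^2(E^2)+\sum_{e\in E^3}\big[(c^1_e+c^2_e)\,y_e+c^3_e(1-y_e)\big],$$

which is the cost of the tour. The same substitution gives, for $F\subseteq\delta(S)\cap E^3$,

$$x(\delta(S))-2y(F)-d(S)+|F|\;=\;\sum_{e\in\delta(S)}\big(z_e+|y_e-\chi^F_e|\big) \tag{3}$$

whenever $0\le y\le1$. Inequality (2b) says that this quantity is at least $1$. The right-hand side has the form of the cocircuit inequalities of Barahona and Grötschel (1986). It is implicit in the capacities that Irnich uses for separation.

Call an integer vector $(x,y)$ *even* if it satisfies (2c) and (2d) and all degrees are even when each edge $e$ is taken $x_e$ times. By Euler's theorem, the tours correspond to the even vectors for which the edges with $x_e>0$ form a connected subgraph.

**Proposition 3** *Every even vector satisfies* (2b).

**Proof:** Since $x(\delta(S))$ is even, the left-hand side of (3) is an odd integer. The right-hand side is non-negative. $\diamond$

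As already in the UCPP, the model has feasible integer points that are not tours. Its validity is therefore a statement about extreme points and optimal values.

**Theorem 1** *Model* (2) *is valid for the UCPPZ. More precisely, if $R$ is connected and the costs are non-negative, then the following hold.*

(i) *Every tour gives a feasible solution of* (2) *whose objective value is the cost of the tour.*

(ii) *Every extreme point of $P^{LP}$ represents a tour. So does every extreme point of the polyhedron obtained by fixing $y$ to a binary vector.*

(iii) *The UCPPZ, model* (2) *and its LP-relaxation have the same optimal value.*

**Proof:** Part (i) follows from Proposition 3 and the cost computation above.

For (ii), let $(x^*,y^*)$ be an extreme point of $P^{LP}$, and put $z^*=x^*-d-y^*$. This point is the unique minimizer over $P^{LP}$ of some linear function $a^\top z+b^\top y$. Increasing any $x_e$ preserves feasibility, so $a_e>0$ for all $e$. Let $N=\{e\in E^3:b_e<0\}$, and let $T$ be the set of odd nodes when each edge $e$ is taken $d_e+\chi^N_e$ times.

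Form $H$ from $G$ by adding a parallel copy $e'$ of each $e\in E^3$. The edges of $G$ with $d_e+\chi^N_e$ odd form a $T$-join in $H$. Define non-negative vectors $u$ and $w$ on the edges of $H$ by

$$u_e=z^*_e,\quad w_e=a_e\quad(e\in E),\qquad\qquad u_{e'}=|y^*_e-\chi^N_e|,\quad w_{e'}=|b_e|\quad(e\in E^3).$$

For $S\subseteq V$ and $F=N\cap\delta(S)$, we have $|S\cap T|\equiv d(S)+|F|\pmod 2$, and $u(\delta_H(S))$ is the right-hand side of (3). Hence (2b) is the hypothesis of Proposition 2, and some $T$-join $J$ of $H$ has $w(J)\le w^\top u$.

Put $z=\chi^{J\cap E}$. Obtain $y$ from $\chi^N$ by flipping the entries $e$ with $e'\in J$, and let $x=d+y+z$. Relative to $d+\chi^N$, this changes the degree parity exactly on $T$. So $(x,y)$ is even, and it lies in $P^{LP}$ by Proposition 3. Moreover,

$$a^\top z+b^\top y=b(N)+w(J)\le b(N)+w^\top u=a^\top z^*+b^\top y^*.$$

By uniqueness, $(x,y)=(x^*,y^*)$.

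Every component of the subgraph formed by the edges with $x_e>0$ contains a required edge. Otherwise, setting $x$ to zero on that component would give an even vector with smaller $a^\top z+b^\top y$. Since $R$ is connected, so is this subgraph, and $(x^*,y^*)$ represents a tour. Fixing $y$ to a binary vector defines a face of $P^{LP}$, whose extreme points are extreme points of $P^{LP}$. This proves (ii).

For (iii), note that $P^{LP}$ is non-empty, since traversing every edge twice gives a tour. On $P^{LP}$ we have $x\ge0$ and $0\le y\le1$, and $c^0\ge0$. Hence the LP-optimum is attained at an extreme point, which is a tour by (ii). Together with (i), this shows that the three optimal values coincide. $\diamond$

The graph $H$ is the one on which Irnich (2008) solves the UCPPZ as a $T$-join problem. Complementing the set $N$ is the standard treatment of negative weights (Schrijver, 2003, Chapter 29).

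The proof does not need Irnich's two propositions, which identify (2) for a fixed binary $y$ with the blossom model of the UCPP. They can, however, be read off from (3). Unless $F=\{e\in\delta(S):y_e=1\}$, some term $|y_e-\chi^F_e|$ equals $1$, and (2b) follows from $z\ge0$. For that one set $F$, inequality (2b) is the ordinary blossom inequality $z(\delta(S))\ge1$, imposed exactly when $d(S)+y(\delta(S))$ is odd.

Finally, let $P^I$ be the convex hull of the feasible integer solutions of (2). Irnich (2008) conjectured the following equality.

**Corollary 1** *For every UCPPZ instance, $P^{LP}=P^I$.*

**Proof:** The recession cone of $P^{LP}$ is $\mathbb R^E_+\times\{0\}$, the convex hull of $\mathbb Z^E_+\times\{0\}$. Hence $P^{LP}$ is the convex hull of the sums of an extreme point and a vector of $\mathbb Z^E_+\times\{0\}$. These sums are feasible, and they are integral by Theorem 1(ii). The inclusion $P^I\subseteq P^{LP}$ is immediate. $\diamond$

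## 5 Conclusions

The validity of the generalized blossom model follows from one path exchange, one least-squares minimization and identity (3). The first two also form a self-contained proof of the theorem of Edmonds and Johnson.

Because the LP-relaxation is integral, a cutting-plane algorithm for the UCPPZ that separates (2b) exactly and returns extreme points never has to branch. This explains the behavior observed in Irnich's experiments. The connectedness of $R$ is needed to turn the even vector into a tour, and no claim is made for the rural variant, in which $R$ may have several components.
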